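\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Chore Cutting with Many Agents: Truthful, and Proportional\\ up to an Exponentially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of a divisible chore among $n$ strategic agents with piecewise-constant costs. For two agents, no deterministic truthful mechanism is proportional, even within a factor close to one. We show that this obstacle almost disappears when there are many agents. For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, some deterministic and exactly truthful mechanism partitions the entire chore with two guarantees. Each agent bears at most $1+2^{-cn}$ times her proportional share, and her envy is at most $\varepsilon$ times that share. The pieces are finite unions of intervals when the reported breakpoints are rational, and countable unions otherwise. The mechanism also divides a cake truthfully without disposal, with errors that depend on the maximum of an agent's density. Whether exact fairness is attainable for $n\ge3$ remains open.
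\end{abstract}

\section{Introduction}
Cake cutting asks how a heterogeneous divisible good should be shared by agents who value its parts differently \cite{Steinhaus}. In chore cutting the resource is a burden, such as a schedule of shifts, and all of it has to be assigned. An allocation of a chore is \emph{proportional} if nobody bears more than $1/n$ of her cost for the whole. It is \emph{envy-free} if nobody would rather do another agent's piece. Such allocations exist and can be found for any number of agents \cite{PetersonSu,Dehghani}.

Costs are private, however, and an agent may lie about them. Chen, Lai, Parkes and Procaccia \cite{Chen} asked whether a deterministic fair mechanism can be \emph{truthful}, so that lying never helps. Protocols that query the agents in the Robertson--Webb model face strong impossibility results \cite{Kurokawa,Branzei}. The other standard approach is \emph{direct revelation}, in which every agent submits a piecewise-constant density. In this model Sanpui \cite{Sanpui} raised the chore version of the question.

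\medskip
\emph{Can a deterministic chore-cutting mechanism for piecewise-constant densities be both truthful and envy-free?}

\medskip
He gave negative answers for two agents under additional requirements, such as connected pieces. Bu, Song and Tao \cite{BST} proved that a two-agent cake-cutting mechanism cannot be truthful and proportional, even up to a small constant error. Exchanging the two pieces, as in \cite{BHS}, transfers their theorem to chores.

These results leave open how much fairness truthfulness costs in a larger population. Giving the whole chore to a fixed agent is truthful and exceeds her proportional share by a factor of $n$. To our knowledge, the literature contains no deterministic truthful mechanism for piecewise-constant costs with a factor $o(n)$. We show that the factor can be exponentially close to one.

\subsection{Our Results}
Let $V_i$ be agent $i$'s cost for the entire chore. For every $\varepsilon\in(0,1]$ and every $n\ge 2^{O(1/\varepsilon)}$, Theorem~\ref{thm:main} gives a deterministic truthful mechanism for piecewise-constant densities in which
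\begin{itemize}
\item agent $i$ bears at most $(1+2^{-cn})V_i/n$, where $c>0$ depends only on $\varepsilon$;
\item her envy towards any other agent is at most $\varepsilon V_i/n$;
\item the pieces partition the chore, and each has length $1/n$.
\end{itemize}
Truthfulness is exact, and the guarantees hold at every profile. They need no bound on the number of breakpoints or on the ratios between values of a density. Taking $\varepsilon$ of order $1/\log n$ gives envy $O(V_i/(n\log n))$ together with the factor $1+2^{-\sqrt n}$. In particular, the approximate impossibility theorem of \cite{BST} cannot extend to chores and all $n$, even with an error inverse polynomial in $n$.

Theorem~\ref{thm:cake} applies the mechanism to an entire cake. For large $n$ it is again truthful on all piecewise-constant densities. It is proportional up to an exponentially small error for every agent whose density is at most $2^{cn/2}$ times its average.

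The results have three limitations. First, they do not settle the exact question for any $n\ge3$. Second, the usual model requires finitely many intervals per agent. We meet this requirement when the breakpoints are rational, while irrational breakpoints may produce countably many intervals. Third, the threshold on $n$ is enormous, and we make no claim about running time.

\subsection{Related Work}
The known truthful and fair deterministic mechanisms restrict the densities.
\begin{itemize}
\item Chen et al.\ \cite{Chen} divide a cake without envy for piecewise-uniform densities, discarding unwanted parts.
\item Bei, Huzhang and Suksompong \cite{BHS} divide a cake or a chore without envy between two agents with piecewise-uniform densities.
\item Francis \cite{Francis} divides a chore proportionally among any number of agents with piecewise-uniform densities.
\item Bu, Song and Tao \cite{BST} give an envy-free cake mechanism for monotone piecewise-constant densities.
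\end{itemize}
Impossibility results for cakes under additional requirements appear in \cite{AzizYe,Menon,Bei}. Randomization gives fairness with truthfulness in expectation \cite{Chen,Mossel}. For indivisible chores, see \cite{ALW,Li} on deterministic mechanisms and \cite{Lin} on randomized ones.

Our construction draws on several earlier ideas. Giving each agent her best option from a menu that she cannot influence is the standard route to truthfulness. Aziz, Li and Wu \cite{ALW} use it for chores, with fixed quotas in a fixed order. Charging an agent's choice to others who cannot affect it underlies the wagering mechanisms of Freeman et al.\ \cite{Freeman}. Our rules for reserving territory and for ordering agents are in the spirit of impartial selection \cite{Holzman}. Finally, we pass an imbalance along the order statistics of the reports until it is exponentially small. This resembles the almost budget-balanced mechanisms of Guo and Conitzer \cite{Guo} and Moulin \cite{Moulin}, although we have no money and must remove the remainder entirely. The proofs use no theorem from these papers.

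\section{Preliminaries}
The chore is $[0,1)$ and the set of agents is $N=\{1,\dots,n\}$. The neighbours $i-1$ and $i+1$ of agent $i$ are taken cyclically. Agent $i$ has a \emph{piecewise-constant} density $f_i\ge0$: the chore splits into finitely many intervals $[a,b)$ on each of which $f_i$ is constant. A point where $f_i$ changes value is a \emph{breakpoint}. Her cost for a measurable set $X$ is $v_i(X)=\int_X f_i$, and $V_i=v_i([0,1))$. We write $|X|$ for the length of $X$.

A \emph{piece} is a union of at most countably many intervals. It is \emph{finite} if finitely many suffice. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of the chore into pieces, so nothing is discarded or assigned twice.

\begin{definition}
A deterministic mechanism $\mathcal M$ maps each profile $(f_1,\dots,f_n)$ to an allocation. It is
\begin{itemize}
\item \emph{truthful} if $v_i(\mathcal M_i(f_i,f_{-i}))\le v_i(\mathcal M_i(f_i',f_{-i}))$ for every agent $i$, every profile and every piecewise-constant $f_i'$, where $v_i$ is computed from $f_i$;
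\item \emph{$\alpha$-proportional} if its allocation always satisfies $v_i(A_i)\le\alpha V_i/n$ for all $i$;
\item \emph{envy-free up to $\varepsilon$ shares} if its allocation always satisfies $v_i(A_i)\le v_i(A_j)+\varepsilon V_i/n$ for all $i,j$.
\end{itemize}
\end{definition}
Note that envy is measured in units of $V_i/n$, not of $V_i$.

\section{Possibility Results}
\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there are $n_0$ and $c>0$, with $n_0$ and $1/c$ at most $2^{O(1/\varepsilon)}$, such that the following holds. For every $n\ge n_0$ there is a deterministic truthful chore-cutting mechanism for $n$ agents with piecewise-constant densities that is $(1+2^{-cn})$-proportional and envy-free up to $\varepsilon$ shares. Every piece has length $1/n$. The pieces are finite if all reported breakpoints are rational. In general their intervals accumulate only at irrational breakpoints.
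\end{theorem}

We first describe the idea. Every agent will receive a cheapest option from a menu determined by the other reports. The difficulty is to make these options partition the chore. We subdivide the chore until at most five agents have a nonconstant density on each interval. These agents choose there, under rules that keep their choices disjoint. The other agents are indifferent and take what is left.

An agent who looks indifferent may be lying, so whatever she is asked to take must be on her menu. When she is not indifferent she will use this extra freedom. That creates a new imbalance on a coarser subdivision. It is caused by few agents and shared by many, so its size can be halved from one level to the next.

After about $n/8$ levels the imbalance is exponentially small. It is then absorbed by a tiny second part of each piece, the \emph{reserve}. When agent $i$ uses her reserve to her own advantage, the change is charged to agent $i+1$, whose report has no effect on that choice. This ends the recursion.

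\subsection{Parameters and nodes}
Define the constants
\[
L=\lceil 1000/\varepsilon\rceil,\qquad \kappa=1/L,\qquad \Lambda=10^4L\,5^{5L},\qquad \lambda=\kappa/\Lambda,\qquad g=\lceil 5000/\lambda\rceil,
\]
and put $c=1/(10^4g)$ and $n_0=L/c$. For $n\ge n_0$ define
\begin{gather*}
R=\lfloor cn\rfloor,\qquad \tau=\Lambda/n,\qquad \tau_0=0,\qquad \tau_s=5^{s-5R}\tau\quad(1\le s\le5R),\\
m=\lfloor n/8\rfloor,\qquad a_r=2^{9-r}\kappa/n\quad(4\le r<m),\qquad a_m=0,\\
B=\lceil30n^7/\tau_1\rceil,\qquad \beta=a_{m-1},\qquad \gamma=2\beta B^3.
\end{gather*}
These satisfy
\begin{equation}\label{eq:par}
R\ge L,\qquad 100Rg\le n/100,\qquad \tau\le10^{-7}\kappa,\qquad \gamma\le2^{-n/10}\kappa/n.
\end{equation}
For the last inequality, use $B\le n^85^{5R}$, $5^{15R}\le2^{n/100}$, $\beta\le2^{11-n/8}\kappa/n$ and $n\ge10^5$.

A \emph{mark} is a pair $(i,Q)$ with $i\in Q\subseteq N$ and $|Q|\le7$. It \emph{mentions} the members of $Q$. There are at most $n^7$ marks.

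We fix a tree of half-open intervals, called \emph{nodes}, with root $[0,1)$. A node of depth $d$ is cut into $100$ equal \emph{sections}, and each section is cut into $(d+1)B$ equal \emph{children}. In each section every mark is written on exactly $d+1$ children. No child has two marks. Thus each mark occupies a fraction $1/B$ of a section, and all marks together occupy at most $\tau_1/30$ of it. Every rational point of the chore is an endpoint of a node.

Agent $i$ is \emph{active} on a node if $f_i$ is not constant on it.

\begin{definition}
For $P\subseteq N$, an \emph{$(r,P)$-node} is a maximal node on which at most $r$ agents outside $P$ are active. The one containing $x$ is $I_r^P(x)$. We write $r$-node and $I_r(x)$ when $P=\emptyset$, and $(r,i)$-node and $I_r^i(x)$ when $P=\{i\}$. The $5$-nodes are called \emph{blocks} and the $4$-nodes \emph{tiles}.
\end{definition}

The $(r,P)$-nodes depend only on the reports outside $P$. They partition the chore, apart from irrational breakpoints, and they accumulate only at such breakpoints. We give these finitely many points to agent $1$ and ignore them from now on. Put $P_i=\{i,i+1\}$.

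\begin{proposition}\label{prop:nodes}
Let $P\subseteq P'\subseteq N$ and $r+|P'|+1<n$.
\begin{itemize}
\item[(a)] We have $I_r^P(x)\subseteq I_{r+1}^P(x)$. The node $I_r^{P'}(x)$ is one of $I_r^P(x),\dots,I^P_{r+|P'\setminus P|}(x)$.
\item[(b)] If $i$ is active on $I_{r+1}(x)$, then $I_r^i(x)=I_{r+1}(x)$. Otherwise $I_r^i(x)=I_r(x)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $d_k$ be the least depth at which agent $k$ is inactive on the node containing $x$. The depth of $I_r^P(x)$ is the $(r+1)$-th largest of the numbers $d_k$, $k\notin P$. Deleting one number from a sorted list shifts each position by at most one, which gives (a). Agent $i$ is active on $I_{r+1}(x)$ exactly when $d_i$ exceeds the $(r+2)$-th largest of all the $d_k$. In that case deleting $d_i$ moves this number to position $r+1$. Otherwise the first $r+1$ positions are unchanged. This gives (b).
\end{proof}

We will often use the following consequences.
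\begin{itemize}
\item An $(r+1)$-node is a union of $(r,i)$-nodes, and an $(r,i)$-node is a union of $r$-nodes.
\item A tile is a union of $(2,P_i)$-nodes, hence also of $(0,P_i)$-nodes and of $(0,i)$-nodes.
\item The $(4,i)$-nodes are the blocks on which $i$ is active, together with the tiles of the other blocks.
\end{itemize}

Call a set \emph{tame} if it meets every $0$-node in a finite union of intervals. All sets that we allocate are tame, which gives the last two assertions of the theorem. To \emph{spread} a length over a tame set is to take the same fraction, called the \emph{rate}, of each of its intervals in each $0$-node. Finitely many spreads can be made disjoint if their rates sum to at most one at every point: pass to a common refinement and cut each interval proportionally.

\subsection{The menus}
Each piece will consist of a reserve and a main piece. We first set aside territory for the reserves. For a point $x$, consider the mark
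\[
\sigma_i(x)=\bigl(i,\ P_i\cup\{k: k\text{ is active on }I_5^{P_i}(x)\}\bigr).
\]
For $r=0,1,2$, take the child of $I_r^{P_i}(x)$ that contains $x$. Put $x$ in $W_i$ if all three children carry the mark $\sigma_i(x)$. Put $x$ in $F_i$ if at least one of them carries a mark mentioning $i$. Neither set depends on $f_i$ or $f_{i+1}$, and $W_i\subseteq F_i$.

\begin{proposition}\label{prop:territory}
\leavevmode
\begin{itemize}
\item[(a)] The sets $W_i$ are pairwise disjoint. If $k$ is active on a block $J$, then $W_i\cap J\subseteq F_k$ for all $i$.
\item[(b)] Every point lies in at most $35$ of the sets $F_i$.
\item[(c)] Every tile $K$ satisfies $|W_i\cap K|\ge B^{-3}|K|$.
\item[(d)] Every section $E$ of a $(4,i)$-node satisfies $|F_i\cap E|\le\tau_1|E|/10$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) By Proposition~\ref{prop:nodes}, $I_0^{P_i\cup P_k}(x)$ is among the three nodes inspected for $i$, and also among those inspected for $k$. If $x\in W_i$, its child containing $x$ carries $\sigma_i(x)$. For $k\ne i$ this differs from $\sigma_k(x)$, so $x\notin W_k$. If $k$ is active on $I_5(x)\subseteq I_5^{P_i}(x)$, then $\sigma_i(x)$ mentions $k$, so $x\in F_k$.

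(b) All nodes inspected at $x$ are among $I_0(x),\dots,I_4(x)$, and a mark mentions at most seven agents.

(c) The mark $\sigma_i$ is constant on each $(2,P_i)$-node. We claim that, for $r\le2$, a fraction at least $B^{-r-1}$ of each $(r,P_i)$-node passes the tests numbered $r,\dots,0$. Test $r$ selects children that fill a fraction $1/B$ of the node, which settles $r=0$. Let $r>0$. If the node is also an $(r-1,P_i)$-node, tests $r$ and $r-1$ coincide. Otherwise each child is a union of $(r-1,P_i)$-nodes. Induction applies in both cases. A tile is a union of $(2,P_i)$-nodes, so (c) follows.

(d) For each $r\le2$, either the $(4,i)$-node is an $(r,P_i)$-node, or each of its children is a union of such nodes. In both cases the child inspected at step $r$ is marked for at most a fraction $\tau_1/30$ of $E$.
\end{proof}

\begin{definition}
A \emph{reserve} for agent $i$ is a measurable set $X\subseteq W_i$ such that $|X\cap H|=\beta|H|$ for every $(m+1,P_i)$-node $H$, and $|X\cap C|\le\gamma|C|$ for every $(0,P_i)$-node $C$.
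\end{definition}

Spread $\beta|H|$ over $W_i\cap H$ for each $H$. By Proposition~\ref{prop:territory}(c) the rate is at most $\gamma/2$. Hence there is a reserve of cost at most $\gamma V_i/2$.

A cheapest reserve exists. Cut each $(0,P_i)$-node into finitely many intervals, each lying inside or outside $W_i$ and having $f_i$ constant on it. The constraints and the cost depend only on the lengths taken from these intervals. The feasible length vectors form a compact subset of a countable product of intervals, and the cost is continuous on it. Choose a minimizer by a fixed rule using only these data, and realize it by left ends of the intervals. Call the result $X_i^*$.

Say that $i$ \emph{insists} at $x$ if she is active on $I_{m+1}^{P_i}(x)$. Define her \emph{nominal reserve}
\[
\nu_i(x)=\begin{cases}\mathbf 1_{X_i^*}(x)&\text{if $i$ insists at $x$},\\ \beta&\text{otherwise.}\end{cases}
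\]
The essential point is that \emph{$\nu_i$ does not depend on $f_{i+1}$}. Moreover,
\begin{equation}\label{eq:nu}
\int_0^1\nu_i=\beta,\qquad 0\le\int_K\nu_i\le\gamma|K|\le\frac{\kappa|K|}{n}\quad\text{for every tile }K.
\end{equation}
Agent $i$ is charged with $\nu_{i-1}$. The \emph{excess} of a set $Y$ on a node $I$ is
\[
e_i(Y,I)=\frac1{|I|}\Bigl(|Y\cap I|+\int_I\nu_{i-1}\Bigr)-\frac1n.
\]

Next we fix an order on each nonempty set $Q$ of at most five agents. Number its members $0,\dots,|Q|-1$ increasingly. The member whose number is congruent to $\sum_{k\in Q}k$ modulo $|Q|$ comes first, and the others follow increasingly. For every set $T$ with $|T|\le4$,
\begin{equation}\label{eq:first}
\text{at least $(n-4)/5-5$ agents $j\notin T$ come first in $T\cup\{j\}$.}
\end{equation}
Indeed, $N\setminus T$ consists of at most five runs of consecutive integers. Within a run the number of $j$ in $T\cup\{j\}$ is constant, while the sum runs through consecutive integers.

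Let $M$ be a $(4,i)$-node, and let $T$ be the set of other agents active on $M$. If $i$ has position $\pi\in\{1,\dots,5\}$ in the order of $T\cup\{i\}$, her \emph{turns} in $M$ are $\pi,\pi+5,\dots,\pi+5(R-1)$. The last $L$ of them are \emph{late}. For a section $E$, let $S_k(E,s)$ be the subset of $E$ of length $\tau_s|E|$ on which $f_k$ is smallest, with ties broken to the left. These sets increase with $s$, and $S_k(E,0)=\emptyset$.

A \emph{part with turn $s$} in $E$ is a subset of $E$ that avoids $S_k(E,s-1)$ for all $k\in T$. The part is \emph{modest} if it lies in $S_i(E,s)$. Parts are used in two forms.
\begin{itemize}
\item A \emph{ticket} is a single part with some turn $s$ of agent $i$, of length at most $\lambda\tau_s|E|$.
\item A \emph{filling} is a union of $L$ disjoint parts of equal length, one for each of her late turns.
\end{itemize}
Both may be empty. Tickets give access to small cheap sets, which we need for the exponential bound. Fillings alternate between the agents and so keep envy small.

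\begin{definition}
A \emph{main piece} for agent $i$ is a measurable set $Y$ such that
\begin{itemize}
\item[(M1)] $|e_i(Y,I)|\le a_r$ for every $(r,i)$-node $I$ and every $4\le r\le m$;
\item[(M2)] $|Y\cap C|\le\kappa|C|$ for every $(0,i)$-node $C$;
\item[(M3)] $Y$ avoids $F_i$, and meets each section of each $(4,i)$-node in a ticket or a filling.
\end{itemize}
\end{definition}

The families of reserves and of main pieces for agent $i$ do not depend on $f_i$. A reserve and a main piece are disjoint because $W_i\subseteq F_i$. Since $a_m=0$, a main piece has length $1/n-\beta$, so their union has length $1/n$. By (M1) and \eqref{eq:nu}, every $(4,i)$-node $M$ satisfies
\begin{equation}\label{eq:size}
(1-33\kappa)|M|/n\le|Y\cap M|\le(1+32\kappa)|M|/n.
\end{equation}

\begin{proposition}\label{prop:modest}
\leavevmode
\begin{itemize}
\item[(a)] In each section of a $(4,i)$-node $M$, prescribe either the length of a filling, or the turn and a permitted length of a ticket. Suppose that the total length is at most $2|M|/n$. Then these can be realized with modest parts so that \textup{(M2)} and \textup{(M3)} hold in $M$.
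\item[(b)] Agent $i$ has a tame cheapest main piece $Y_i^*$ all of whose parts are modest.
\end{itemize}
\end{proposition}
\begin{proof}
Define the \emph{room} for turn $s$ in section $E$ as
\[
G(E,s)=S_i(E,s)\setminus\Bigl(F_i\cup\bigcup_{k\in T}S_k(E,s-1)\Bigr).
\]
By Proposition~\ref{prop:territory}(d),
\begin{equation}\label{eq:room}
|G(E,s)|\ge(\tau_s-4\tau_{s-1}-\tau_1/10)|E|\ge\tau_s|E|/10.
\end{equation}
Suppose that the total length in $M$ is at most $2|M|/n$. If the ticket or filling in $E$ has length $\ell$ and uses turn $s$, then
\begin{equation}\label{eq:short}
\ell\le\kappa\tau_s|E|/100.
\end{equation}
For a ticket this holds because $\lambda\le\kappa/100$. For a filling it follows from $\ell\le200|E|/n$ and $\tau_s\ge5\cdot10^4L/n$.

(a) Spread each part over its room. Apply \eqref{eq:short} to the earliest turn used in $E$. Together with \eqref{eq:room}, it shows that the rates sum to at most $\kappa/10$ at every point. So the parts can be made disjoint, and (M2) holds.

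(b) Part (a) gives a main piece with zero excess on every $(4,i)$-node. Cut each $(0,i)$-node into finitely many intervals that respect $f_i$, $F_i$, the sections and the sets $S_k(E,s)$. Describe a main piece by its form and turns in each section and by the length of each part in each interval. These descriptions form a compact set, and each is realized by a tame set. Among the cheapest main pieces choose one, $Y$, that maximizes the total length that its parts have inside their rooms.

Suppose that a part with turn $s$ in a section $E$ of $M$ has positive length outside $S_i(E,s)$. Call a $(0,i)$-node \emph{full} if (M2) is tight on it. The node $M$ is not full, by \eqref{eq:size}, so each full node in $M$ lies in one section. By \eqref{eq:short}, the full nodes in $E$ have total length at most $\tau_s|E|/100$, and so does $Y\cap E$. By \eqref{eq:room}, the room contains an interval outside $Y$ in a $(0,i)$-node that is not full. Move a sufficiently small length of the part from outside $S_i(E,s)$ into this interval. All constraints are preserved and the cost does not rise. The length inside the rooms increases, a contradiction.
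\end{proof}

\subsection{The allocation}
\begin{proposition}\label{prop:partition}
At every profile the chore can be partitioned into tame sets $X_1,Y_1,\dots,X_n,Y_n$, where $X_i$ is a cheapest reserve and $Y_i$ is a cheapest main piece for agent $i$. In a block on which $j$ is inactive, the fillings of $Y_j$ occupy at most a fraction $3/n$ of each $0$-node.
\end{proposition}
\begin{proof}
Write $e_i^*(I)=e_i(Y_i^*,I)$. We first decide how much each agent takes from each tile, and then place the pieces.

\medskip\noindent\textbf{Step 1: target excesses.}
We define a target $e_i(K)$ for every $r$-node $K$, for $r=m,m-1,\dots,4$. Call $i$ \emph{rigid at level $r$} at $x$ if $r=m$ or she is active on $I_{r+2}(x)$. An agent rigid at some level is rigid at all higher levels. On $m$-nodes put $e_i=e_i^*$.

For $r<m$, let $K$ be an $r$-node in an $(r+1)$-node $J$. The set $U$ of agents rigid at level $r$ is the same throughout $J$, and $|U|\le r+2$. Put
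\[
\delta(K)=\frac1{n-|U|}\sum_{k\in U}\bigl(e_k^*(J)-e_k^*(K)\bigr),\qquad
e_i(K)=\begin{cases}e_i^*(K)&i\in U,\\ e_i(J)+\delta(K)&i\notin U.\end{cases}
\]
Members of $U$ have $e_k(J)=e_k^*(J)$. Hence
\begin{equation}\label{eq:sum}
\sum_ie_i(K)=\sum_ie_i(J),
\end{equation}
and $e_i(J)$ is the length-weighted average of $e_i(K)$ over $K\subseteq J$. In particular the definition is consistent when $K=J$.

We claim that $|\delta(K)|\le a_r/2$. The node $J$ is a union of $(r,k)$-nodes, so $|e_k^*(J)|\le a_r$. For $r\ge5$, the same argument gives $|e_k^*(K)|\le a_{r-1}=2a_r$. Since $r+2\le n/7$,
\[
|\delta(K)|\le\frac{3a_r(r+2)}{n-r-2}\le\frac{a_r}2.
\]
For $r=4$, (M2) and \eqref{eq:nu} give $|e_k^*(K)|\le2\kappa$. Thus $|\delta(K)|\le6(2\kappa+a_4)/(n-6)\le16\kappa/n=a_4/2$.

Extend $e_i$ to unions of tiles by averaging. We show by downward induction on $r$ that
\begin{equation}\label{eq:target}
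|e_i(I)|\le a_r\quad\text{for every $(r,i)$-node $I$ and every $4\le r\le m$.}
\end{equation}
For $r=m$, the node $I$ is a union of $m$-nodes, so $e_i(I)=e_i^*(I)=0$. Let $r<m$ and $I=I_r^i(x)$. If $i$ is rigid at level $r$, then $e_i(I)=e_i^*(I)$, since $I$ is $I_r(x)$ or $I_{r+1}(x)$. Otherwise Proposition~\ref{prop:nodes}(b) gives $I=I_r(x)$ and $I_{r+1}(x)=I_{r+1}^i(x)$. Then $|e_i(I)|\le a_{r+1}+a_r/2\le a_r$.

\medskip\noindent\textbf{Step 2: the reserves.}
Let $J$ be an $(m+1)$-node. Each agent insists everywhere on $J$ or nowhere on it. Those who insist are active on the $(m+3)$-node containing $J$. So the number $u$ of agents who do not insist is at least $n-m-3\ge m+1$.

For an $m$-node $K\subseteq J$ put $\Delta(K)=\sum_ie_i^*(K)$. If $i$ is inactive on $J$, then $K$ is an $(m,i)$-node and $e_i^*(K)=0$. If she is active on $J$, then $e_i^*(J)=0$ and $|e_i^*(K)|\le a_{m-1}=\beta$. Therefore $|\Delta(K)|\le u\beta$, and $\Delta$ averages to zero over $J$.

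An agent who insists receives $X_i\cap J=X_i^*\cap J$. Every other agent receives, in each tile $K'\subseteq K$, the length $(\beta-\Delta(K)/u)|K'|$ spread over $W_i\cap K'$. The rate is at most $2\beta B^3=\gamma$, and her total in $J$ is $\beta|J|$. Thus $X_i$ is a reserve. It is a cheapest one, because on each $(m+1,P_i)$-node either it agrees with $X_i^*$ or $f_i$ is constant. The reserves are disjoint by Proposition~\ref{prop:territory}(a).

The length that realizes agent $i$'s target in a tile $K'$ is
\[
b_i(K')=\Bigl(\frac1n+e_i(K')\Bigr)|K'|-\int_{K'}\nu_{i-1}.
\]
By \eqref{eq:sum}, these lengths sum to $(1+\Delta(K))|K'|-\sum_i\int_{K'}\nu_i$. The reserves in $K'$ have total length $\sum_i\int_{K'}\nu_i-\Delta(K)|K'|$. Hence
\begin{equation}\label{eq:balance}
\sum_ib_i(K')+\sum_i|X_i\cap K'|=|K'|.
\end{equation}

\medskip\noindent\textbf{Step 3: the active agents.}
Let $J$ be a block and $Q$ the set of agents active on it. For $i\in Q$ put $Y_i\cap J=Y_i^*\cap J$. She is rigid at level $4$, so she receives exactly $b_i(K)$ in each tile $K\subseteq J$. These sets avoid all reserves by Proposition~\ref{prop:territory}(a).

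They also avoid each other. All members of $Q$ have $J$ as their $(4,i)$-node and use the order of $Q$, so different members have different turns. Suppose that $i$ has a part with turn $s$ and $k$ has a part with turn $s'>s$ in the same section $E$. The first part is modest, so it lies in $S_i(E,s)\subseteq S_i(E,s'-1)$. The second part avoids this set.

\medskip\noindent\textbf{Step 4: the inactive agents.}
Let $K\subseteq J$ be a tile, and let $T\subseteq Q$ be the set of agents active on $K$. For each $j\notin Q$, the tile is a $(4,j)$-node. By \eqref{eq:balance}, the unallocated part $G$ of $K$ has length $\sum_{j\notin Q}b_j(K)$. We divide it among these agents. For each section $E$ of $K$ put
\[
Z(E,t)=\bigcup_{k\in T}S_k(E,5t)\qquad(0\le t\le R).
\]

We cover these sets with tickets. By \eqref{eq:first} and \eqref{eq:par}, at least $100Rg$ agents $j\notin Q$ come first in $T\cup\{j\}$. From them form disjoint teams of size $g$, one for each pair $(E,t)$ with $1\le t\le R$. Team $(E,t)$ takes $G\cap(Z(E,t)\setminus Z(E,t-1))$. At each point, it is shared at equal rates by the members $j$ whose set $F_j$ misses that point. There are at least $g-35\ge g/2$ such members. So each member takes a rate at most $2/g\le\kappa$, and a length at most
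\[
\frac2g\cdot4\tau_{5t}|E|=\frac{5000}g\tau_{5t-4}|E|\le\lambda\tau_{5t-4}|E|\le\frac{\kappa|K|}n.
\]
Her set is therefore a ticket with turn $5t-4$.

Let $G'$ be what remains of $G$, and let $b_j'$ be what remains of $b_j(K)$. By \eqref{eq:target} and \eqref{eq:nu},
\[
0.96|K|/n\le b_j'\le1.04|K|/n,\qquad |G'|=\sum_{j\notin Q}b_j'\ge0.9|K|.
\]
Let $F_j'$ be $F_j\cap K$, together with the section of $j$'s team if she has one. Then $|F_j'|\le|K|/50$. Each point lies in at most $35+Rg\le n/50$ of these sets.

We want to give each $j\notin Q$ the length $b_j'$ in $G'\setminus F_j'$, at rate at most $3/n$. Group the points of $G'$ into finitely many classes according to the sets $F_j'$ that contain them. This is a transportation problem between agents and classes. By the max-flow min-cut theorem, it has a solution provided that
\begin{equation}\label{eq:cut}
\sum_{j\in A}b_j'+|D|-|G'|\le\frac3n\sum_{j\in A}|D\setminus F_j'|
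\end{equation}
for every $A\subseteq N\setminus Q$ and every union $D$ of classes.

If $|D|\ge|G'|/2$, then $(3/n)|D\setminus F_j'|\ge1.29|K|/n\ge b_j'$ for each $j$, and \eqref{eq:cut} follows. Suppose that $|D|<|G'|/2$ and that the left side is positive. Then $\sum_{j\in A}b_j'>0.45|K|$, so $|A|>0.43n$. Every point lies outside $F_j'$ for at least $0.41n$ members of $A$. The right side is then at least $|D|$, while the left side is at most $|D|$. This proves \eqref{eq:cut}.

Spread the resulting lengths over the classes. What $j$ receives in this way in a section $E$ avoids $Z(E,R)$. Any division of it into $L$ equal lengths therefore makes it a filling. Her rate never exceeds $\kappa$, so (M2) and (M3) hold in $K$. The tile is now completely allocated.

\medskip\noindent\textbf{Step 5: optimality.}
We have $e_i(Y_i,K)=e_i(K)$ on every tile, so \eqref{eq:target} gives (M1). Thus $Y_i$ is a main piece. It agrees with $Y_i^*$ on the blocks where $i$ is active.

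For a point $x$ in another block, let $r\ge4$ be the lowest level at which $i$ is rigid. Then $Y_i$ and $Y_i^*$ have the same length in $I_r(x)$. Also $f_i$ is constant on $I_r(x)$. For $r=4$ this holds because she is inactive on the block. For $r>4$ it holds because she is not rigid at level $r-1$. All points of $I_r(x)$ lie in blocks where she is inactive and give the same $r$, so these nodes partition the union of those blocks. Hence $v_i(Y_i)=v_i(Y_i^*)$.
\end{proof}

The mechanism resolves all choices above by fixed rules and returns $A_i=X_i\cup Y_i$.

\subsection{Truthfulness and fairness}
\begin{proposition}\label{prop:truth}
The mechanism is truthful.
\end{proposition}
\begin{proof}
Fix the other reports. Whatever agent $i$ reports, she receives the disjoint union of a reserve and a main piece, from two families that her report does not affect. If she reports her true density, she receives a cheapest member of each family.
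\end{proof}

For the next two propositions fix an agent $i$. Let $\theta_E(s)$ be the largest value of $f_i$ on $S_i(E,s)$. Then $f_i\le\theta_E(s)$ on $S_i(E,s)$, and $f_i\ge\theta_E(s)$ on the rest of $E$.

\begin{proposition}\label{prop:share}
The mechanism is $(1+2^{-cn})$-proportional.
\end{proposition}
\begin{proof}
We exhibit a cheap main piece with zero excess on every $(4,i)$-node $M$. Its length in $M$ must be
\[
b=\frac{|M|}n-\int_M\nu_{i-1}\in\Bigl[\frac{|M|}{2n},\frac{|M|}n\Bigr].
\]
Let $\mu$ be the average of $f_i$ on $M$. Let $\theta\le\Theta$ be the two smallest of the hundred numbers $\theta_E(5R)$. Choose a section $E_0$ on which $(\theta-f_i)_+$ has the largest average, and call this average $\rho$. Since $f_i\ge\Theta$ on at least half of $M$,
\begin{equation}\label{eq:mean}
\theta\le2\mu,\qquad \mu\ge\theta+\frac{\Theta-\theta}2-\rho.
\end{equation}

Let $s_1<\dots<s_R$ be her turns, put $s_{R+1}=5R$, and define
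\[
\Gamma=\max_{1\le t\le R}\tau_{s_t}\bigl(\theta-\theta_{E_0}(s_t)\bigr)_+.
\]
On $S_i(E_0,s_1)$ the function $(\theta-f_i)_+$ is at most $\theta$. On $S_i(E_0,s_{t+1})\setminus S_i(E_0,s_t)$, which has length at most $5^5\tau_{s_t}|E_0|$, it is at most $(\theta-\theta_{E_0}(s_t))_+$. On the rest of $E_0$ it vanishes. Hence
\begin{equation}\label{eq:deficit}
\rho\le\tau_5\theta+5^5R\,\Gamma.
\end{equation}

Proposition~\ref{prop:modest}(a) provides two options in $M$, both with modest parts.
\begin{itemize}
\item Take a filling of length $b$ in a section attaining $\theta$. This costs at most $b\theta$.
\item Take a ticket in $E_0$ with a turn $s$ attaining $\Gamma$, of length $\lambda\tau_s|E_0|\le b$. If $\Gamma=0$, leave the ticket empty. Take the remaining length as a filling in a section $E\ne E_0$ with $\theta_E(5R)\le\Theta$. This costs at most $b\Theta-\lambda\Gamma|M|/100$.
\end{itemize}
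By \eqref{eq:mean} and \eqref{eq:deficit}, the cheaper option costs at most
\[
b\,\frac{\theta+\Theta}2-\frac{\lambda\Gamma|M|}{200}
\le b(\mu+\tau_5\theta)+\Gamma|M|\Bigl(\frac{5^5R}n-\frac\lambda{200}\Bigr)
\le(1+2\tau_5)\frac{\mu|M|}n.
\]
Here we used $R/n\le c\le\lambda/(5\cdot10^7)$. Summing over $M$ and adding the reserve gives
\[
v_i(A_i)\le(1+2\tau_5+n\gamma/2)V_i/n.
\]
Finally, \eqref{eq:par} and $R\ge cn/2$ give $2\tau_5\le5^{-5R}/2\le2^{-cn}/2$ and $n\gamma\le2^{-cn}$.
\end{proof}

\begin{proposition}\label{prop:envy}
The mechanism is envy-free up to $\varepsilon$ shares.
\end{proposition}
\begin{proof}
Let $j\ne i$. We show that every block $J$ satisfies
\begin{equation}\label{eq:envy}
v_i(Y_i\cap J)-v_i(Y_j\cap J)\le334\kappa\,v_i(J)/n.
\end{equation}
The bounds \eqref{eq:size} hold on $J$ for every agent. They give \eqref{eq:envy} at once if $i$ is inactive on $J$.

Suppose that $i$ is active on $J$, and let $\mu$ be the average of $f_i$ on $J$. For a section $E$ of $J$, let $\psi_E$ be the average of $\theta_E(s)$ over her late turns. Put $\psi=\min_E\psi_E$ and $\theta=\min_E\theta_E(5R)$, so that $\psi\le\theta\le2\mu$. Replacing $Y_i\cap J$ by a modest filling of the same length in a section attaining $\psi$ gives another main piece. Since $Y_i$ is cheapest,
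\begin{equation}\label{eq:own}
v_i(Y_i\cap J)\le(1+32\kappa)\psi|J|/n.
\end{equation}
The tickets of $j$ in $J$ have total length at most $\lambda\tau|J|=\kappa|J|/n$. So her fillings in $J$ have total length at least $(1-34\kappa)|J|/n$.

First let $j$ be active on $J$, and consider her filling in a section $E$. Each late turn $s$ of $i$, except the last, is followed by a late turn $s'$ of $j$ with $s<s'<s+5$. The part of $j$ with turn $s'$ avoids $S_i(E,s)$, so $f_i\ge\theta_E(s)$ on it. The average of $f_i$ over the filling is therefore at least $\psi_E-\kappa\theta_E(5R)$. As $f_i\ge\theta_E(5R)$ on at least half of $E$, we have $\theta_E(5R)\le200\mu$. Hence
\[
v_i(Y_j\cap J)\ge\bigl((1-34\kappa)\psi-200\kappa\mu\bigr)|J|/n.
\]

Now let $j$ be inactive on $J$. The set $\{x\in J:f_i(x)<\theta\}$ is a union of $0$-nodes and has length at most $\tau|J|$. By Proposition~\ref{prop:partition}, her fillings meet it in length at most $3\tau|J|/n\le\kappa|J|/n$. Hence
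\[
v_i(Y_j\cap J)\ge(1-35\kappa)\psi|J|/n.
\]

In both cases \eqref{eq:own} and $\psi\le2\mu$ give \eqref{eq:envy}. Sum over the blocks and add $v_i(X_i)\le\gamma V_i/2\le\kappa V_i/n$. The envy is at most $335\kappa V_i/n\le\varepsilon V_i/n$.
\end{proof}

Propositions~\ref{prop:partition}--\ref{prop:envy} complete the proof of Theorem~\ref{thm:main}. \qed

\medskip
Because the lengths of the pieces are fixed, the mechanism also applies to a cake. Let agent $i$ have a piecewise-constant value density $\phi_i\ge0$ with maximum $h_i$. Write $u_i(X)=\int_X\phi_i$ and $U_i=u_i([0,1))$.

\begin{theorem}\label{thm:cake}
Let $\varepsilon$, $c$ and $n\ge n_0$ be as in Theorem~\ref{thm:main}. There is a deterministic truthful mechanism that allocates the entire cake, with pieces as in that theorem, such that for all $i$ and $j$,
\[
u_i(A_i)\ge\frac{U_i}n-2^{-cn}\,\frac{h_i-U_i}n,\qquad
u_i(A_i)\ge u_i(A_j)-\varepsilon\,\frac{h_i-U_i}n.
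\]
In particular, every agent with $h_i\le2^{cn/2}U_i$ receives a value of at least $(1-2^{-cn/2})U_i/n$.
\end{theorem}
\begin{proof}
Run the chore mechanism on the densities $f_i=h_i-\phi_i$. At every reported profile all pieces have length $1/n$, and such a piece $A$ satisfies $u_i(A)=h_i/n-v_i(A)$. A profitable lie for the cake would thus give a profitable lie for the chore. The two inequalities follow from Theorem~\ref{thm:main} with $V_i=h_i-U_i$.
\end{proof}

\end{document}
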